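\documentclass[letterpaper,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Convergence Proof for Variable Sample-size Gradient Tracking with Fixed Step-sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\allowdisplaybreaks
\maketitle

\begin{abstract}
This paper revisits stochastic gradient tracking for convex costs over i.i.d.\ random networks. Lei, Yi, Chen, and Hong showed that the method almost surely attains consensus and the optimal value with sufficiently small, fixed, agent-dependent step-sizes, provided the reciprocals of the sample sizes are summable. We derive their theorem from a single one-step inequality. Our Lyapunov function uses the average of the agents' tangent planes in place of the global cost, which makes the gradient increments cancel. The proof needs no bound on the iterates and allows all step-sizes below $(1-\rho)^2/(2L)$, where $L$ is the smoothness constant and $\rho$ is the mixing parameter of the network. The same inequality leads to convergence of the iterates to a common minimizer, and to rates under strong convexity. A two-agent example shows that the step-size bound cannot be enlarged.
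\end{abstract}

\section{Introduction}

Estimation in sensor networks, resource allocation, and learning from dispersed data all call for minimizing an average of costs held by different agents. Distributed subgradient methods \cite{NO09} and their stochastic versions \cite{RNV10} solve such problems exactly, but generally need vanishing step-sizes. Gradient tracking \cite{Xu15,DS16,NOS17} permits fixed step-sizes when gradients are exact. With sampled gradients of fixed variance, it reaches a neighborhood of the solution \cite{PN21}.

Lei, Yi, Chen, and Hong \cite{Lei21} removed this residual error by letting the sample size grow. Their main result, \cite[Theorem 1]{Lei21}, gives almost sure convergence for merely convex costs, random networks, and unequal step-sizes. The proof is close to the noiseless analyses of Xu, Zhu, Soh, and Xie \cite{Xu15,Xu18}. It bounds the spectral radius of a coupled error recursion, unrolls the recursion, and estimates the resulting convolutions. These estimates enter a four-term descent bound and give a quadratic inequality for partial sums. A supermartingale argument and a cluster point argument then finish the proof.

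Other analyses treat neighboring settings. For strongly convex costs, \cite{FROST} gives step-size bounds that do not depend on how unequal the step-sizes are. For convex costs, \cite{KLS21} and the recent one-step Lyapunov analysis \cite{Alg26} bound time-averaged errors in expectation. Both use a common step-size and follow the squared distance to a minimizer. With unequal step-sizes, the recursion for that distance acquires a product of the tracking error and the distance itself, which convexity alone does not absorb. Exact or certified rates for noiseless methods are obtained by eigendecomposition in \cite{TCX26,Wang26}. {\it We know of no earlier proof of the theorem of \cite{Lei21} that rests on a single one-step inequality.}

This paper gives such a proof, with the following results.
\begin{itemize}
\item We prove \cite[Theorem 1]{Lei21} for all step-sizes below $(1-\rho)^2/(2L)$, however unequal, and for any nonempty solution set, bounded or not. The whole proof is in Appendices \ref{app:1}--\ref{app:3}. It quotes only a textbook inequality for smooth convex functions and the Robbins--Siegmund theorem.
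\item As supplements, which that proof does not use, we show that the iterates converge to a common minimizer, derive rates for strongly convex costs, and verify that the step-size bound is sharp.
\end{itemize}

The simplification comes from the choice of Lyapunov function. We evaluate the average of the agents' tangent planes at the average iterate. The change of this quantity in one step contains a negative multiple of the squared gradient increment, and the change of the tracking error contains a positive multiple. With suitable weights the two cancel, so the increment never has to be estimated. No spectral radius, unrolling, inequality for partial sums, or cluster point is needed.

The ingredients have precedents. The averaged tangent plane serves as an inexact oracle, in the sense of \cite{DGN14}, in \cite{JXM14,QL20}. Li and Lin \cite{LL21} absorb gradient increments into Bregman terms in their analysis of accelerated gradient tracking. Adding weighted consensus errors to a potential is standard; see, e.g., \cite{Alg26}. Our contribution is to make the tangent-plane value itself the potential, and to draw the short proof from that choice.

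Section II states the model. Section III treats convex costs, and Section IV strongly convex costs. Section V contains the example and Section VI concludes. Proofs are collected in the Appendix.

{\em Notations.} For $a=(a_1,\dots,a_n)$ and $b=(b_1,\dots,b_n)$ in $(\R^d)^n$, put
\[
\ip{a}{b}=\frac1n\sum_{i=1}^n a_i^Tb_i,\qquad \|a\|^2=\ip{a}{a}.
\]
We identify $z\in\R^d$ with $(z,\dots,z)$, which preserves its Euclidean norm. The average $\bar a=\frac1n\sum_i a_i$ and the deviation $\tilde a=a-\bar a$ are complementary orthogonal projections of $a$, so $\ip ab=\ip{\bar a}{\bar b}+\ip{\tilde a}{\tilde b}$. An $n\times n$ matrix $M$ acts by $(Ma)_i=\sum_jM_{ij}a_j$. The all-ones vector in $\R^n$ is $\mathbf 1$. The letter $C$ denotes deterministic constants that do not depend on the time $k$.

\section{Problem Statement and Distributed Algorithm}

We first recall the model and the algorithm of \cite{Lei21}.

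\subsection{Problem formulation}

Agent $i\in\{1,\dots,n\}$ holds the cost $f_i(z)=\E[h_i(z,\xi_i)]$, and the common task is
\[
\min_{z\in\R^d}F(z),\qquad F(z)\triangleq\frac1n\sum_{i=1}^nf_i(z).
\]
The set $X^*$ of minimizers is nonempty, and $F^*$ is the minimum. At time $k$ the agents average their data with a nonnegative random matrix $A(k)=[a_{ij}(k)]$.

\begin{assumption}\label{as:graph}
The matrices $A(k)$ are doubly stochastic and i.i.d., and the graph of $\E[A(0)]$ is strongly connected.
\end{assumption}

The mixing parameter, written $\rho_1$ in \cite{Lei21}, is
\[
\rho\triangleq\sqrt{\lambda_{\max}\big(\E[A(0)^TA(0)]-\mathbf 1\mathbf 1^T/n\big)}\in[0,1].
\]

\begin{remark}
The analysis of \cite{Lei21} uses $\rho<1$ throughout. This follows from Assumption \ref{as:graph} when the self-weights $a_{ii}(k)$ are positive. Indeed, $(A^TA)_{ij}\ge a_{ii}a_{ij}$, so the positive semidefinite stochastic matrix $\E[A(0)^TA(0)]$ is irreducible and its eigenvalue $1$ is simple. Some such condition is needed, since two agents with zero costs who swap their values at every step never agree. Corollary \ref{cor:mix} settles the remaining case $\rho=1$. \hfill$\Box$
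\end{remark}

\begin{assumption}\label{as:convex}
Every $f_i$ is convex with an $L$-Lipschitz gradient, where $L>0$.
\end{assumption}

\begin{assumption}\label{as:noise}
For all $i$ and $z$, the sampled gradient $\nabla_zh_i(z,\xi_i)$ has mean $\nabla f_i(z)$, and $\E\|\nabla_zh_i(z,\xi_i)-\nabla f_i(z)\|^2\le\nu^2$.
\end{assumption}

\subsection{Distributed algorithm with variable sample-sizes}

Agent $i$ keeps an iterate $x_i(k)$, a gradient tracker $y_i(k)$, and a fixed step-size $\alpha_i>0$. At time $k$ it draws $N(k)$ copies $\xi_i^p(k)$ of $\xi_i$ and forms
\[
\hat g_i(k)=\frac1{N(k)}\sum_{p=1}^{N(k)}\nabla_zh_i\big(x_i(k),\xi_i^p(k)\big).
\]
The samples are independent of each other and of the matrices. From an arbitrary fixed $x(0)$ and $y(0)=\hat g(0)$, the algorithm runs
\begin{subequations}\label{alg}
\begin{align}
x(k+1)&=A(k)x(k)-u(k),\quad u_i(k)\triangleq\alpha_iy_i(k),\label{algx}\\
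y(k+1)&=A(k)y(k)+\hat g(k+1)-\hat g(k).\label{algy}
\end{align}
\end{subequations}

\section{Almost Sure Convergence for Convex Functions}\label{sec:as}

This section states two one-step estimates, whose sum gives the main theorem.

\subsection{Preliminary lemmas}

On $(\R^d)^n$ define $f(a)=\frac1n\sum_if_i(a_i)$ and $\nabla f(a)=(\nabla f_i(a_i))_{i=1}^n$, so that $f=F$ on $\R^d$. We use two classical facts. The first is \cite[Theorem 2.1.5]{Nes04}, averaged over the agents: under Assumption \ref{as:convex}, for all $a,b$,
\begin{align}
\frac{\|\nabla f(a)-\nabla f(b)\|^2}{2L}&\le f(a)-f(b)-\ip{\nabla f(b)}{a-b}\notag\\
&\le\frac L2\|a-b\|^2.\label{smooth}
\end{align}
The second is the Robbins--Siegmund theorem \cite{RS71}. Let $V_k,b_k,r_k\ge0$ be adapted to a filtration $(\mathcal F_k)$, with $\E[V_{k+1}|\mathcal F_k]\le V_k-b_k+r_k$ and $\sum_kr_k<\infty$ a.s. Then, almost surely, $V_k$ has a finite limit and $\sum_kb_k<\infty$.

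Denote the exact gradient, its increment, and the noise by
\begin{gather*}
g(k)=\nabla f(x(k)),\qquad \Delta(k)=g(k+1)-g(k),\\
w(k)=\hat g(k)-g(k).
\end{gather*}
Assumption \ref{as:noise} gives $\E\|w(k)\|^2\le\nu^2/N(k)$, and by induction $x(k)$ and $y(k)$ are square integrable. Averaging \eqref{alg} over the agents and using $y(0)=\hat g(0)$ gives
\begin{equation}\label{avg}
\bar x(k+1)=\bar x(k)-\bar u(k),\qquad \bar y(k)=\bar g(k)+\bar w(k).
\end{equation}
Let $\mathcal F(k)$ be generated by $A(0),\dots,A(k-1)$ and the samples drawn at times $0,\dots,k$, and write $\E_k=\E[\,\cdot\,|\mathcal F(k)]$. As $A(k)$ is independent of $\mathcal F(k)$, every $\mathcal F(k)$-measurable $a$ satisfies
\begin{equation}\label{mix}
\E_k\|A(k)\tilde a\|^2\le\rho^2\|\tilde a\|^2 .
\end{equation}

Suppose $\rho<1$, and fix $\delta,\tau>0$ with $\rho+\delta+\tau=1$. The Lyapunov function is $V(k)=P(k)+Q(k)$, where
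\begin{align*}
P(k)&\triangleq f(x(k))-\ip{g(k)}{\tilde x(k)}-F^*,\\
Q(k)&\triangleq\frac L\delta\|\tilde x(k)\|^2+\frac{\delta}{4L}\|\tilde y(k)\|^2 .
\end{align*}
Thus $P(k)+F^*$ is the value at $\bar x(k)$ of the tangent plane of $f$ at $x(k)$. In one-step estimates we omit the argument $k$ and mark time $k+1$ by a superscript $+$.

\begin{lemma}\label{lem:Q}
Under Assumptions \ref{as:graph}--\ref{as:noise},
\begin{align}
\E_kQ^+\le{}&\rho Q+\frac{\E_k\|\Delta\|^2}{4L}+\frac L{\delta^2}\|\tilde u\|^2\notag\\
&+\frac{\delta}{4L\tau}\E_k\|w^+-w\|^2.\label{Qstep}
\end{align}
\end{lemma}
\begin{IEEEproof}See Appendix \ref{app:1}.\end{IEEEproof}

\begin{lemma}\label{lem:P}
Under Assumptions \ref{as:graph} and \ref{as:convex}, for any $x^*\in X^*$,
\begin{equation}\label{sandwich}
F(\bar x)-F^*-\frac L2\|\tilde x\|^2\le P\le\ip{\bar g}{\bar x-x^*},
\end{equation}
and
\begin{align}
P^+\le{}&P+\delta Q-\frac{\|\Delta\|^2}{4L}-\ip yu\notag\\
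&+\frac L{\delta^2}\|\tilde u\|^2+2L\|\bar u\|^2+\frac{\|w\|^2}{4L}.\label{Pstep}
\end{align}
\end{lemma}
\begin{IEEEproof}See Appendix \ref{app:2}.\end{IEEEproof}

\subsection{Almost sure convergence}

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:graph}--\ref{as:noise} hold, let $\sum_k1/N(k)<\infty$, and let
\begin{equation}\label{step}
0<\alpha_i<\frac{(1-\rho)^2}{2L},\qquad i=1,\dots,n.
\end{equation}
Then, almost surely,
\begin{equation}\label{concl}
\max_i\|x_i(k)-\bar x(k)\|\to0\quad\text{and}\quad F(\bar x(k))\to F^*.
\end{equation}
\end{theorem}
\begin{IEEEproof}See Appendix \ref{app:3}.\end{IEEEproof}

\begin{remark}
In \cite[Theorem 1]{Lei21}, conclusion \eqref{concl} is stated for step-sizes that are sufficiently small in terms of $\rho$, $L$, and the relative spread of the $\alpha_i$. Condition \eqref{step} is explicit and does not involve the spread. The proof in \cite{Lei21} also infers boundedness of $\bar x(k)$ from convergence of $F(\bar x(k))$, an inference that requires $X^*$ to be bounded. Our proof has no such step. \hfill$\Box$
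\end{remark}

Taking zero costs and exact gradients shows that \eqref{concl} can hold for all problems only if plain averaging reaches consensus. After a change of norm, the same proof covers every such network.

\begin{corollary}\label{cor:mix}
Let Assumptions \ref{as:graph}--\ref{as:noise} hold, possibly with $\rho=1$, and let $\sum_k1/N(k)<\infty$. Suppose that $A(k)\cdots A(0)\tilde a\to0$ a.s.\ for every fixed $a$. Then \eqref{concl} holds a.s.\ whenever $0<\alpha_i<c/L$ for all $i$, where $c>0$ depends only on the law of $A(0)$.
\end{corollary}
\begin{IEEEproof}See Appendix \ref{app:4}.\end{IEEEproof}

The abstract of \cite{Lei21} also announces convergence of the iterates to one optimal solution. This is more than \eqref{concl} says when $X^*$ has several points, and it takes one further argument.

\begin{corollary}\label{cor:iter}
Under the hypotheses of Theorem \ref{thm:main}, there is an $X^*$-valued random vector $x_\infty$ such that $x_i(k)\to x_\infty$ a.s.\ for every $i$.
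\end{corollary}
\begin{IEEEproof}See Appendix \ref{app:5}.\end{IEEEproof}

\section{Rate Analysis for Strongly Convex Functions}\label{sec:sc}

Under strong convexity, the same function $V$ contracts up to the noise.

\begin{theorem}\label{thm:rate}
Let Assumptions \ref{as:graph}--\ref{as:noise} and \eqref{step} hold, and let $F$ be $\eta$-strongly convex with minimizer $x^*$. There are $\lambda\in(0,1)$ and $C<\infty$ such that, for all sample sizes and all $k$,
\[
\E\|x(k)-x^*\|^2\le C(1-\lambda)^k+C\sum_{t=0}^k\frac{(1-\lambda)^{k-t}}{N(t)} .
\]
\end{theorem}
\begin{IEEEproof}See Appendix \ref{app:B}.\end{IEEEproof}

For $N(k)=\lceil q^{-2k}\rceil$ with $\sqrt{1-\lambda}<q<1$, the bound is $\mathcal O(q^{2k})$. Hence $\E\|x(k)-x^*\|\le\epsilon$ is reached with $\mathcal O(\ln(1/\epsilon))$ iterations and $\mathcal O(\epsilon^{-2})$ samples per agent. For $N(k)=\lceil(k+1)^{2\theta}\rceil$ with $\theta>0$, the bound is $\mathcal O(k^{-2\theta})$. These orders were obtained in \cite[Section IV]{Lei21}. The rate results there also allow nonconvex local costs, which Theorem \ref{thm:rate} does not cover.

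\section{A Two-Agent Example}

We show that the bound in \eqref{step} is sharp for every $\rho\in[0,1)$ and $L>0$. The computation is a modal analysis of the kind used in \cite{TCX26,Wang26}. Take $n=2$, $d=1$, $f_1(z)=f_2(z)=Lz^2/2$, exact gradients, a common step-size $\alpha\ge(1-\rho)^2/(2L)$, and
\[
A(k)\equiv\frac12\begin{pmatrix}1-\rho&1+\rho\\1+\rho&1-\rho\end{pmatrix}.
\]
This matrix has eigenvalues $1$ and $-\rho$, so its mixing parameter is $\rho$. The differences $p=x_1-x_2$ and $s=y_1-y_2$ obey
\[
p^+=-\rho p-\alpha s,\qquad s^+=-\rho s+L(p^+-p).
\]
Hence $p$ satisfies the linear recurrence with characteristic polynomial $\chi(t)=(t+\rho)^2+\alpha L(t-1)$. Since $\chi(-1)\le0$, its roots satisfy $t_1\le-1\le t_2$. Start with $p(0)=1$. Then $p(1)=-\rho-\alpha L$, and $p(1)\ne t_2$ because $\chi(p(1))=-\alpha L(1+\rho)\neq0$. Therefore
\[
p(k+1)-t_2p(k)=t_1^k\,\big(p(1)-t_2\big)
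\]
does not tend to zero, and consensus fails.

\begin{remark}
It follows that \eqref{step} contains every valid range of common step-sizes that depends only on $\rho$ and $L$. The range printed in \cite[Corollary 1]{Lei21} exceeds \eqref{step} when $\rho>0$ and $L$ is small, and the example shows that the excess must be removed. The derivation there uses $\|A(k)-I\|\le1$ in spectral norm, whereas this norm is $1+\rho$ above. \hfill$\Box$
\end{remark}

\section{Conclusions}

Almost sure convergence of variable sample-size gradient tracking follows from one inequality for the averaged tangent plane and two weighted consensus errors. The inequality handles unequal step-sizes without extra work and gives the largest step-size bound expressible through $\rho$ and $L$. It would be useful to find a similar cancellation for weights that are only row or column stochastic.

\appendices
\numberwithin{equation}{section}

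\section{Proofs of Section \ref{sec:as}}

\subsection{Proof of Lemma \ref{lem:Q}}\label{app:1}

Write $|b|_k=(\E_k\|b\|^2)^{1/2}$. Let $a$ be $\mathcal F(k)$-measurable and let $b,c$ be square integrable. Minkowski's inequality with \eqref{mix}, followed by Cauchy--Schwarz with $\rho+\delta+\tau=1$, gives
\begin{align*}
|A\tilde a+b+c|_k^2&\le\big(\rho\|\tilde a\|+|b|_k+|c|_k\big)^2\\
&\le\rho\|\tilde a\|^2+|b|_k^2/\delta+|c|_k^2/\tau .
\end{align*}
Apply this to the two recursions
\[
\tilde x^+=A\tilde x-\tilde u,\qquad
\tilde y^+=A\tilde y+\tilde\Delta+(\tilde w^+-\tilde w),
\]
and add the results with weights $L/\delta$ and $\delta/(4L)$. Since $\|\tilde\Delta\|\le\|\Delta\|$ and $\|\tilde w^+-\tilde w\|\le\|w^+-w\|$, we obtain \eqref{Qstep}. \hfill$\Box$

\subsection{Proof of Lemma \ref{lem:P}}\label{app:2}

The two bounds in \eqref{sandwich} follow from \eqref{smooth} with $(a,b)=(\bar x,x)$ and $(a,b)=(x^*,x)$, respectively. With $(a,b)=(x,x^+)$, it gives
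\[
f(x^+)\le f(x)+\ip{g^+}{x^+-x}-\frac{\|\Delta\|^2}{2L}.
\]
Substituting $x^+-x=\tilde x^+-(\tilde x+\bar u)$ and $g^+=g+\Delta$ turns this into
\[
P^+\le P-\ip g{\bar u}-\ip{\Delta}{\tilde x+\bar u}-\frac{\|\Delta\|^2}{2L}.
\]
By \eqref{avg} and orthogonality,
\[
-\ip g{\bar u}=-\ip yu+\ip{\tilde y}{\tilde u}+\ip w{\bar u}.
\]
Now use $\ip ab\le\|a\|^2/(4L)+L\|b\|^2$ three times:
\begin{align*}
-\ip{\Delta}{\tilde x+\bar u}&\le\frac{\|\Delta\|^2}{4L}+L\|\tilde x\|^2+L\|\bar u\|^2,\\
\ip{\tilde y}{\tilde u}=\ip{\delta\tilde y}{\tilde u/\delta}&\le\frac{\delta^2}{4L}\|\tilde y\|^2+\frac L{\delta^2}\|\tilde u\|^2,\\
\ip w{\bar u}&\le\frac{\|w\|^2}{4L}+L\|\bar u\|^2 .
\end{align*}
The terms in $\tilde x$ and $\tilde y$ on the right sum to $\delta Q$, which proves \eqref{Pstep}. \hfill$\Box$

\subsection{Proof of Theorem \ref{thm:main}}\label{app:3}

By \eqref{step}, we can choose $\delta\in(0,1-\rho)$ with $2L\alpha_i<\delta^2$ for all $i$. Then $\gamma\triangleq\min_i\alpha_i(1-2L\alpha_i/\delta^2)$ is positive. Add \eqref{Qstep} to the conditional expectation of \eqref{Pstep}. The terms in $\Delta$ cancel. Since $\delta<1$, the terms in $u$ total at most
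\[
-\ip yu+\frac{2L}{\delta^2}\|u\|^2\le-\gamma\|y\|^2 .
\]
Consequently,
\begin{equation}\label{key}
\boxed{\ \E_kV^+\le V-\tau Q-\gamma\|y\|^2+r\ }
\end{equation}
where $r=\frac1{4L}\|w\|^2+\frac{\delta}{4L\tau}\E_k\|w^+-w\|^2$. Fix $x^*\in X^*$. From \eqref{sandwich} and $Q\ge L\|\tilde x\|^2$,
\begin{equation}\label{Vbounds}
F(\bar x)-F^*+\frac L2\|\tilde x\|^2\le V\le\|\bar g\|\,\|\bar x-x^*\|+Q .
\end{equation}
In particular, $V\ge0$.

The sums $\sum_k\|w(k)\|^2$ and $\sum_kr(k)$ have finite means, because $\sum_k1/N(k)<\infty$. By the Robbins--Siegmund theorem, almost surely $V(k)$ converges and
\[
\sum_k\big(Q(k)+\|y(k)\|^2+\|w(k)\|^2\big)<\infty .
\]
Fix such a sample path. The sequence $\bar g=\bar y-\bar w$ is square summable, so $\liminf_k\sqrt k\,\|\bar g(k)\|=0$. By \eqref{avg} and Cauchy--Schwarz,
\[
\|\bar x(k)-\bar x(0)\|\le\sqrt k\,\Big(\sum_{t\ge0}\|u(t)\|^2\Big)^{1/2}=\mathcal O(\sqrt k).
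\]
Thus the right side of \eqref{Vbounds} tends to zero along a subsequence. Since $V(k)$ converges, its limit is zero. The left side of \eqref{Vbounds} now gives \eqref{concl}. \hfill$\Box$

\subsection{Proof of Corollary \ref{cor:mix}}\label{app:4}

We use the classical converse Lyapunov norm, as \cite{Alg26} does for deterministic networks. Let $\Phi_t=A(t-1)\cdots A(0)$ and $\Phi_0=I$. These matrices are nonexpansive. By bounded convergence in finite dimension, there is an $m\ge1$ with $\E\|\Phi_m\tilde a\|^2\le\|\tilde a\|^2/2$ for all $a$. Independence gives $\E\|\Phi_t\tilde a\|^2\le2^{-\lfloor t/m\rfloor}\|\tilde a\|^2$.

For deterministic $a$, define $\|\tilde a\|_*^2=\sum_{t\ge0}\E\|\Phi_t\tilde a\|^2$. With $M=2m$ and $\rho_*=\sqrt{1-1/M}$, this norm satisfies
\begin{gather*}
\|\tilde a\|^2\le\|\tilde a\|_*^2\le M\|\tilde a\|^2,\\
\E\|A(k)\tilde a\|_*^2=\|\tilde a\|_*^2-\|\tilde a\|^2\le\rho_*^2\|\tilde a\|_*^2 .
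\end{gather*}
Take $\rho_*+\delta+\tau=1$ and $Q=\frac L\delta\|\tilde x\|_*^2+\frac\delta{4LM}\|\tilde y\|_*^2$. Use the new norm in Appendix \ref{app:1}, and replace $\delta$ by $\delta/\sqrt M$ in the bound on $\ip{\tilde y}{\tilde u}$ in Appendix \ref{app:2}. Both lemmas then hold with $\rho_*$ in place of $\rho$ and $LM/\delta^2$ in place of $L/\delta^2$. Appendix \ref{app:3} gives the claim with $c=(1-\rho_*)^2/(2M)$. \hfill$\Box$

\subsection{Proof of Corollary \ref{cor:iter}}\label{app:5}

We remove the drift caused by unequal step-sizes with a Poisson equation, a standard device in stochastic approximation \cite{BMP90}. We then conclude as for stochastic quasi-Fej\'er sequences \cite{CP15}.

Fix $x^*\in X^*$, and put $e(k)=g(k)-\nabla f(x^*)$. Since $\nabla F(x^*)=0$, we have $\bar e=\bar g$, and \eqref{smooth} gives
\[
\|e\|\le L\|\tilde x\|+\sqrt{2L(F(\bar x)-F^*)}\to0\quad\text{a.s.}
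\]
Hence $s\triangleq y-w-e=y-\hat g+\nabla f(x^*)$ tends to zero a.s. Moreover, $s(0)$ is deterministic, and $s^+-s=(A-I)y$ by \eqref{algy}.

Let $\bar\alpha=\frac1n\sum_i\alpha_i$. By strong connectivity, the kernel of $I-\E[A(0)]$ is spanned by $\mathbf 1$. So there is a $v\in\R^n$ with
\[
v^T(I-\E[A(0)])=\tfrac1n(\alpha_1-\bar\alpha,\dots,\alpha_n-\bar\alpha).
\]
Write $v^Ta=\sum_iv_ia_i$, and define $z=\bar x-v^Ts$. Then
\[
z^+-z=-\bar u+v^T(I-A)y,\qquad \E_k[z^+-z]=-\bar\alpha\bar y,
\]
and $\|z^+-z\|\le C\|y\|$. Let $\mathcal H(k)\subset\mathcal F(k)$ be generated by the matrices and samples of times before $k$. Both $x(k)$ and $z(k)$ are $\mathcal H(k)$-measurable. Unbiasedness and \eqref{avg} give $\E[z^+-z|\mathcal H(k)]=-\bar\alpha\bar g$.

Adding the left inequality of \eqref{smooth} at $(x,x^*)$ and at $(x^*,x)$ gives $\ip e{x-x^*}\ge\|e\|^2/L$. Since $\|\bar g\|\le\|y-w\|$,
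\begin{align*}
&\ip{\bar g}{z-x^*}=\ip e{x-x^*}-\ip e{\tilde x}-\ip{\bar g}{v^Ts}\\
&\quad\ge\frac{\|e\|^2}L-\|e\|\|\tilde x\|-C\|y-w\|\big(\|y-w\|+\|e\|\big).
\end{align*}
Minimizing over $\|e\|$ bounds this below by $-CR$, where $R=\|\tilde x\|^2+\|y\|^2+\|w\|^2$. Expanding the square, we get
\[
\E\big[\|z^+-x^*\|^2\big|\mathcal H(k)\big]\le\|z-x^*\|^2+C\,\E[R|\mathcal H(k)].
\]
Summing the expectations of \eqref{key} shows that $\sum_k\E R(k)<\infty$. By the Robbins--Siegmund theorem, $\|z(k)-x^*\|$ converges a.s. Since $s(k)\to0$, so does $\|\bar x(k)-x^*\|$.

On one event of probability one, this holds for all $x^*$ in a countable dense subset of $X^*$, and hence, by the triangle inequality, for all $x^*\in X^*$. The sequence $\bar x(k)$ is then bounded. It has a cluster point $x_\infty$, which lies in $X^*$ by \eqref{concl}. The convergent sequence $\|\bar x(k)-x_\infty\|$ must have limit zero, and \eqref{concl} gives $x_i(k)\to x_\infty$. \hfill$\Box$

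\section{Proofs of Section \ref{sec:sc}}\label{app:B}

\subsection{Proof of Theorem \ref{thm:rate}}

Inequalities \eqref{key} and \eqref{Vbounds} hold for all sample sizes. Strong convexity, $\eta\le L$, and the left side of \eqref{Vbounds} give $V\ge\frac\eta2\|x-x^*\|^2\ge\frac\eta2\|\bar x-x^*\|^2$. The right side then gives $V\le\|\bar g\|^2/\eta+V/2+Q$, so
\[
V\le\frac4\eta\big(\|y\|^2+\|w\|^2\big)+2Q .
\]
With $\lambda=\min\{\tau/2,\gamma\eta/4\}$, inequality \eqref{key} yields
\[
\E V(k+1)\le(1-\lambda)\E V(k)+\frac C{N(k)}+\frac C{N(k+1)} .
\]
Since $\E V(0)$ is bounded uniformly in $N(0)\ge1$, iterating this bound proves the theorem. \hfill$\Box$

\end{document}
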